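\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\Ent}{\mathsf H}
\newcommand{\Def}{\mathsf D}
\newcommand{\F}{\mathbb F_2}
\newcommand{\bH}{\mathbf H}
\newcommand{\bA}{\mathbf A}
\newcommand{\bG}{\mathbf G}
\newcommand{\bS}{\mathbf S}
\newcommand{\bI}{\mathbf I}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\bsig}{\boldsymbol\sigma}

\title{Temporal Degeneracy Beats the Hashing Bound Under Repeated Noisy Measurements of Independent Parity Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
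\maketitle

\begin{abstract}
When noisy syndrome measurements are repeated, different fault histories can produce the same outcomes and the same total data error. This temporal degeneracy is known to obstruct message passing. We ask how much code rate it is worth to a decoder of unrestricted complexity. We assume that one set of linearly independent binary checks is measured in every round, that data and measurement errors have the same probability $\alpha$, and that the last round is ideal. With $h$ the binary entropy of $\alpha$, recovery of the fault history is limited by the hashing rate $(1-2h)/(1-h)$, which vanishes at $\alpha\approx0.11$. We express the capacity for exact recovery of the total data error through the entropy of temporal degeneracy. This capacity is positive and above the hashing rate for every $0<\alpha<1/2$, and irregular low-density parity-check (LDPC) codes sustain such rates for exponentially many rounds. We prove that the capacity is $(1+o(1))(1-2\alpha)^6/(2\ln2)$ as $\alpha\to1/2$ and $1-h-(1+o(1))h^2$ as $\alpha\to0$. Under independent $X$ and $Z$ noise, the construction also gives quantum LDPC codes with independent generators and positive rate at $\alpha=0.068$, whereas history recovery requires $\alpha<0.0615$. Our converse bounds do not cover recovery up to stabilizers.
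\end{abstract}

\begin{IEEEkeywords}
temporal degeneracy, phenomenological noise model, capacity, hashing bound, LDPC codes, CSS codes.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{quantum} memory learns about its errors through measurements that are themselves unreliable. One remedy is to measure redundant checks, so that the syndrome has an error-correcting code of its own~\cite{alb,bombin}. The other is to measure the same checks many times and decode all rounds together~\cite{dennis}. With unlimited redundancy, measurement noise can be removed and the code-capacity model is recovered. This paper concerns what repetition can achieve without redundancy.

Repetition creates an ambiguity in time. A data error in one round has the same effect as a data error in the next round together with measurement errors on its checks. Dumer, Kovalev and Pryadko described these equivalences for general codes~\cite{dkp}. Chytas, Raveendran and Vasi\'c~\cite{crv} studied them under the name \emph{temporal degeneracy}. They characterized the temporal kernel starting from a small base matrix, counted pairs of equally likely error patterns that differ by a temporal codeword, and showed that some of these pairs defeat isotropic message passing under the isolation assumption.

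The same pairs have another consequence. When two equally likely histories have the same total data error, the noise has produced a bit of entropy that the decoder does not need and that takes up no room in the measurement record. The freed room might serve to protect more data. We therefore ask \emph{whether temporal degeneracy increases the achievable rate, and by how much}.

The benchmark is a counting bound. Let $h$ be the binary entropy of the error probability $\alpha$. With $n$ data bits and $m$ checks, a round creates $(n+m)h$ bits of entropy and returns $m$ outcomes. A decoder that identifies every fault thus needs the rate $1-m/n$ to be at most
\begin{equation}
R_0(\alpha)=1-\frac{h}{1-h}.
\label{eq:hash}
\end{equation}
We call $R_0$ the hashing rate. It is negative when $h>1/2$, that is, above $\alpha\approx0.11$.

For spatial degeneracy, the corresponding question has a long history. A degenerate inner code followed by a random code exceeds the hashing rate of certain very noisy Pauli channels~\cite{dss,smith}, and our construction borrows this template. For repeated measurements, statistical-mechanical descriptions of optimal decoding already sum over equivalent histories~\cite{dennis,chubb}, and cluster counting gives thresholds at small $\alpha$~\cite{dkp}. A related filtering problem on a one-dimensional chain is known to lose its memory at large $\alpha$~\cite{rvh}. These works start from a given code. We are not aware of earlier results on the best rate over all independent check sets in this model.

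Let $C(\alpha)$ be that rate when the total data error must be recovered exactly, so that spatial degeneracy plays no role. We first prove
\[
C(\alpha)=1-\frac{h}{1-h+\tau^*(\alpha)},
\]
where $\tau^*$ is the largest entropy of temporal degeneracy, per check and per round, among asymptotically decodable families. We then show that the base matrix of~\cite{crv} yields a rate above $\max\{0,R_0\}$ for every $0<\alpha<1/2$, and that LDPC codes approach this rate. Finally, we prove two converse bounds for matrices of arbitrary density. The first shows that the base matrix is optimal to leading order as $\alpha\to1/2$. The second shows that the gain over hashing is $o(h^2)$ as $\alpha\to0$. We do not evaluate $C(\alpha)$ at a fixed $\alpha$. Our LDPC codes are irregular, their degrees depend on $\alpha$ and on the target rate, and our decoders are not message-passing decoders.

Section~\ref{sec:pre} fixes the model. Section~\ref{sec:entropy} defines temporal entropy and proves the capacity formula. Section~\ref{sec:ldpc} constructs classical and quantum LDPC codes. Section~\ref{sec:limits} treats high and low noise, and Section~\ref{sec:num} gives numerical values. The lemmas are proved in the appendices.

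\section{Preliminaries}
\label{sec:pre}
Vectors and matrices are over $\F$, logarithms are to base two, and $[w]=\{1,\dots,w\}$. We write $\Ent$ for entropy, $\mathsf I$ for mutual information and $h_2$ for the binary entropy function. Throughout, $0<\alpha<1/2$, $h=h_2(\alpha)$, $\theta=1-2\alpha$, and
\begin{equation}
\phi(x)=1-h_2\Big(\frac{1-x}{2}\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.
\label{eq:phi}
\end{equation}

\subsection{Phenomenological noise model}
An $m\times n$ matrix $\bH$ is measured in $r$ rounds. The data errors $\be_1,\dots,\be_r\in\F^n$ and the measurement errors $\beps_1,\dots,\beps_{r-1}\in\F^m$ have independent Bernoulli$(\alpha)$ entries. Together they form the \emph{history}, whose coordinates we call \emph{locations}. The last round is ideal, so $\beps_r=\mathbf0$. With $\beps_0=\bs_0=\mathbf0$, the cumulative errors, outcomes and detectors are
\begin{align*}
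\bg_t&=\be_1+\dots+\be_t,\qquad \bs_t=\bH\bg_t+\beps_t,\\
\bsig_t&=\bs_t+\bs_{t-1}=\bH\be_t+\beps_t+\beps_{t-1}.
\end{align*}
The \emph{space-time matrix} maps the history to the detectors. The decoder receives $\bs=(\bs_1,\dots,\bs_r)$ and must output the total data error $\bg_r$. Let $p_r(\bH)$ be its least possible error probability, and let
\[
L_r(\bH)=\Ent(\bg_r\mid\bs).
\]

The \emph{temporal kernel}~\cite{crv} consists of the histories with $\bs=\mathbf0$ and $\bg_r=\mathbf0$. For a column $v$ of weight $d_v$ and a round $t<r$, it contains an \emph{elementary temporal codeword} of weight $d_v+2$. This codeword consists of data errors on $v$ in rounds $t$ and $t+1$ and measurement errors on the checks of $v$ in round $t$.

\subsection{Capacity}
\begin{defn}
A \emph{family} is a sequence of matrices of full row rank with $n\to\infty$. Its rate is $\liminf(1-m/n)$. It is \emph{reliable} if $p_r\to0$ for every fixed $r$, and \emph{weakly reliable} if $L_r/n\to0$ for every fixed $r$. The \emph{capacity} $C(\alpha)$ is the supremum of the rates of reliable families.
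\end{defn}

By Fano's inequality, reliable families are weakly reliable. Since $nh\le m+L_1$, a weakly reliable family satisfies
\begin{equation}
\limsup n/m\le1/h.
\label{eq:nm}
\end{equation}

\subsection{Entropy inequalities}
We use Mrs.\ Gerber's lemma~\cite{wz,egk} in the following form. For $0\le p\le1/2$, let $p*x=p(1-x)+(1-p)x$ and $\Gamma_p(y)=h_2(p*h_2^{-1}(y))$. Then $\Gamma_p$ is convex on $[0,1]$. Moreover, if $\mathbf x\in\F^n$ and $\be$ is an i.i.d.\ Bernoulli$(p)$ vector independent of $(\mathbf x,Y)$, then
\[
\Ent(\mathbf x+\be\mid Y)\ge n\,\Gamma_p\big(\Ent(\mathbf x\mid Y)/n\big).
\]
For a vector $\mathbf x$ of length $n$, define its \emph{deficiency} as $\Def(\mathbf x\mid Y)=n-\Ent(\mathbf x\mid Y)$. For $U\subseteq[n]$, let $V_U$ be the span of the columns of $\bH$ indexed by $U$. The next lemma records two standard consequences.

\begin{lemma}
\label{lem:mgl}
(a) With $\mathbf x,Y,\be$ as above,
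\[
\Def(\mathbf x+\be\mid Y)\le(1-2p)^2\,\Def(\mathbf x\mid Y).
\]
(b) If $U$ contains each index independently with a common probability at most $h$, then $\mathbb E\big[|U|-\dim V_U\big]\le L_1(\bH)$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:mgl}.
\end{IEEEproof}

\section{Entropy of Temporal Degeneracy}
\label{sec:entropy}
In this section we measure temporal degeneracy by one number for each matrix. We then show that all of it can be converted into rate.

\subsection{Temporal entropy}
The pair $(\bs,\bg_r)$ specifies the coset of the temporal kernel in which the history lies. The entropy of the history within its coset is
\[
T_r(\bH)=\Ent(\bg_1,\dots,\bg_{r-1}\mid\bs,\bg_r).
\]
The chain rule gives the balance
\begin{equation}
rnh+(r-1)mh=\Ent(\bs)+L_r+T_r.
\label{eq:balance}
\end{equation}

\begin{defn}
The \emph{temporal entropy} of $\bH$ is $\tau(\bH)=\lim_{r\to\infty}T_r(\bH)/(rm)$. We denote by $\tau^*(\alpha)$ the supremum of $\limsup\tau(\bH)$ over weakly reliable families.
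\end{defn}

Lemma~\ref{lem:basic} shows that the limit exists. Its last part says that temporal entropy lowers the entropy of the detectors in every round.

\begin{lemma}
\label{lem:basic}
For every $m\times n$ matrix $\bH$ the following hold.

(a) $p_r(\bH)$ is nondecreasing in $r$.

(b) The limit $\tau(\bH)$ exists, and for every $r$,
\[
T_r\le rm\,\tau(\bH)\le T_r+mh+L_r.
\]

(c) For all $1\le t\le r$,
\[
\Ent(\bsig_t\mid\bsig_1,\dots,\bsig_{t-1})\le(n+m)h-m\tau(\bH)\le m.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:basic}.
\end{IEEEproof}

Since $T_r\le rnh$, Eq.~\eqref{eq:nm} gives $\tau^*\le1$. The next lemma connects $\tau$ with the half-weight patterns counted in~\cite[Thm.~2]{crv}. Each occurrence of such a pattern on an elementary temporal codeword contributes one bit.

\begin{lemma}
\label{lem:ties}
If $n'$ columns of $\bH$ have even weight $d_v$, then
\[
\tau(\bH)\ge\frac{n'}{m}\binom{d_v+2}{(d_v+2)/2}\big(\alpha(1-\alpha)\big)^{(d_v+2)/2}.
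\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:ties}.
\end{IEEEproof}

\subsection{Filling the detectors with random columns}
If the detectors of a matrix are not uniformly distributed, additional columns can use the remaining room. The added columns are the same in every round, so the rounds cannot be treated as independent random codes. Lemma~\ref{lem:random} handles this by grouping competing error patterns according to their row space, as is done for nested linear codes in~\cite{lim}.

Let $\bZ$ be a random $a\times w$ matrix with columns $\bZ_1,\dots,\bZ_w$. For $I\subseteq[w]$ and a subspace $W\subseteq\F^w$, let $\bZ_I$ and $W_I$ be the restrictions to the coordinates in $I$. We write $\bZ_I\bmod W_I$ for the list of cosets of the rows of $\bZ_I$.

\begin{lemma}
\label{lem:random}
Fix $\beta>0$ and the law of $\bZ$. Suppose that for every nonzero subspace $W\subseteq\F^w$ there is a set $I$ with $W_I\ne\{\mathbf0\}$ and
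\begin{equation}
\Ent(\bZ_I\mid\bZ_I\bmod W_I)<(a-\beta h)\dim W_I.
\label{eq:cond}
\end{equation}
Let $\bZ^{(M)}$ stack $M$ independent copies of $\bZ$, and let $K=\lfloor\beta M\rfloor$. Let $\bA$ be a uniform $aM\times K$ matrix and $\bY$ a $K\times w$ matrix with i.i.d.\ Bernoulli$(\alpha)$ entries, the three matrices being independent. Then $\bY$ can be recovered from $\bA$ and $\bA\bY+\bZ^{(M)}$ with error probability tending to zero as $M\to\infty$.

The hypothesis holds, in particular, if
\begin{equation}
\Ent(\bZ_t\mid\bZ_1,\dots,\bZ_{t-1})<a-\beta h\quad\text{for all }t.
\label{eq:seq}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:random}.
\end{IEEEproof}

Condition~\eqref{eq:seq} corresponds to decision-feedback decoding of a channel with memory~\cite{mbd}. As a first application, the usual hashing argument shows that $R_0$ is the right benchmark.

\begin{prop}
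\label{prop:hash}
Suppose that, along a sequence of matrices of any rank, the whole history can be recovered with vanishing error probability for every fixed $r$. Then $\limsup n/m\le(1-h)/h$. If $h<1/2$, families with this property attain every rate below $R_0$.
\end{prop}
\begin{IEEEproof}
Fano's inequality gives $rnh+(r-1)mh\le rm+o(n+m)$ for each $r$, and letting $r\to\infty$ proves the first claim. For the second, take $\bH=\bA$ in Lemma~\ref{lem:random} with $a=1$, $w=r$, $Z_t=\epsilon_t+\epsilon_{t-1}$ and $1<\beta<(1-h)/h$. Condition~\eqref{eq:seq} holds, and $\bA$ has full row rank with probability tending to one. The data errors are recovered, and they determine the measurement errors. Choose for each $r$ a matrix with error probability at most $1/r$. It also works for fewer rounds, since the decoder can simulate the missing ones.
\end{IEEEproof}

\subsection{The capacity formula}
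Theorem~\ref{thm:capacity} shows that any weakly reliable family, even one of poor rate, can be completed to a reliable family whose gain over hashing reflects its full temporal entropy.

\begin{theorem}
\label{thm:capacity}
For every $0<\alpha<1/2$,
\[
C(\alpha)=1-\frac{h}{1-h+\tau^*(\alpha)}.
\]
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:basic}(c) gives $n/m\le(1-h+\tau(\bH))/h$ for every matrix. This proves the upper bound.

For the lower bound, fix $r$ and $\delta>0$. By the definition of $\tau^*$ and Eq.~\eqref{eq:nm}, there is an $a\times b$ matrix $\bS$ of full row rank with
\[
\tau(\bS)\ge\tau^*-\delta,\qquad L_r(\bS)\le\delta a.
\]
Put $f=(a+b)h-a\tau(\bS)$ and define $\beta$ by $\beta h=\max\{0,a-f-\delta a\}$. Consider
\[
[\,\bI_M\otimes\bS\mid\bA\,],
\]
where $\bA$ is uniform with $\lfloor\beta M\rfloor$ columns. This matrix has full row rank. Its detectors are $\bA\bY+\bZ^{(M)}$, where $\bY$ holds the data errors on the added columns and $\bZ$ holds the $r$ detector vectors of one copy of $\bS$.

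If $\beta>0$, Lemma~\ref{lem:basic}(c) gives \eqref{eq:seq}. The decoder therefore learns $\bY$, and hence $\bZ^{(M)}$, with probability tending to one. If $\beta=0$, it observes $\bZ^{(M)}$ directly.

It remains to find the total errors of the $M$ copies of $\bS$. They form an i.i.d.\ source whose entropy given the detectors is $L_r(\bS)\le\delta a$ per copy. By the linear Slepian--Wolf theorem~\cite{csiszar}, any larger number of parity checks per copy suffices to recover such a source with vanishing error probability. Append $\lceil2\delta aM\rceil$ such checks and use only their outcomes in the ideal round. Discard each appended row that depends on earlier rows, since its ideal outcome can be computed.

For a suitable $\bA$ and large $M$, the result has full row rank and $p_r\le1/r$. Since $(b+\beta)h\ge a(1-h+\tau^*-2\delta)$, it also has
\[
\frac nm\ge\frac{1-h+\tau^*-2\delta}{(1+2\delta)h}-\delta.
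\]
Let $r\to\infty$ and $\delta\to0$. By Lemma~\ref{lem:basic}(a), the matrices obtained form a reliable family.
\end{IEEEproof}

\section{LDPC Codes Above the Hashing Rate}
\label{sec:ldpc}
Theorem~\ref{thm:capacity} uses dense matrices and gives no bound on the number of rounds. We now remove both limitations for one explicit source of temporal entropy.

\subsection{The base matrix}
For the $1\times1$ matrix $\bH=(1)$, the space-time matrix is exactly the base matrix $\mathbf B$ of~\cite{crv}. Away from the first and last rounds, its detectors follow the stationary process
\[
\zeta_t=e_t+\epsilon_t+\epsilon_{t-1}.
\]
Let $h_B$ be the entropy rate of this process. It is also the entropy rate of a binary symmetric Markov chain observed through a binary symmetric channel, a quantity of the kind studied by Blackwell~\cite{blackwell}. Dividing \eqref{eq:balance} by $r$ shows that the temporal entropy of $(1)$ is $\tau_B=2h-h_B$. Define
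\begin{equation}
R_B(\alpha)=1-\frac{h}{1-h+\tau_B}=\frac{1-h_B}{1-h_B+h}.
\label{eq:RB}
\end{equation}

By Lemma~\ref{lem:basic}(b),
\[
2\tau_B\ge\Ent(e_1\mid e_1+e_2,\,e_1+\epsilon_1)>0.
\]
Also $1-h_B\ge1-\Ent(\zeta_1)=\phi(\theta^3)>0$. Consequently,
\begin{equation}
R_B(\alpha)>\max\{0,R_0(\alpha)\}\quad\text{for all }0<\alpha<1/2.
\label{eq:strict}
\end{equation}

The corresponding matrices are the systematic matrices $[\bI\mid\bA]$. Each check has a data bit of its own. Errors on that bit are partly confused with measurement errors, and the two together use only $h_B$ bits of each detector.

\subsection{Bounded degrees and many rounds}
We will use systematic matrices of constant size as the inner codes of a concatenation~\cite{forney}. Such a block occasionally fails, and decision feedback would carry the failure into later rounds. Lemma~\ref{lem:window} shows that a long window can be decoded without any knowledge of the past.

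\begin{lemma}
\label{lem:window}
If $0<\beta h<1-h_B$, then for all sufficiently large $w$ the row vector $(\zeta_1,\dots,\zeta_w)$ satisfies the hypothesis of Lemma~\ref{lem:random} with $a=1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:window}.
\end{IEEEproof}

For the outer code we need the cluster bound of~\cite{dkp}, in a form that allows dependent faults.

\begin{lemma}
\label{lem:cluster}
Let $\bG$ have $N$ columns and row weights at most $\rho$. Let $\mathcal S$ be a subspace of $\ker\bG$, and let all vectors of $\ker\bG\setminus\mathcal S$ have weight at least $d$. Consider a random $r$-round history in which, for every set of $\ell$ locations, at least half are faulty with probability at most $z^\ell$. Suppose that $\kappa=(\rho+1)z<1$.

Then a minimum-weight history with the observed detectors has the correct total data error modulo $\mathcal S$, except with probability at most $Nr\kappa^d/(1-\kappa)$. If $\mathcal S=\{\mathbf0\}$, each coordinate of its total data error is wrong with probability at most $r\kappa^d/(1-\kappa)$.
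\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cluster}.
\end{IEEEproof}

\begin{theorem}
\label{thm:ldpc}
For every $0<\alpha<1/2$ and $R<R_B(\alpha)$, there are $c>0$ and a family of rate at least $R$ with bounded row and column weights such that
\[
p_r(\bH)\le r\,2^{-cn}\quad\text{for all }r\ge1.
\]
The weight bound and $c$ depend only on $\alpha$ and $R$.
\end{theorem}
\begin{IEEEproof}
\emph{Construction.} Choose $\beta,\delta>0$ with $\beta h<1-h_B$ and $(1-\delta)\beta/(1+\beta)>R$. Gallager's codes~\cite{gallager} provide constants $\rho,\gamma>0$ and, for infinitely many $N$, a matrix $\bG$ with $N$ columns, at most $\delta N$ rows, row and column weights at most $\rho$, and minimum distance at least $\gamma N$. Delete its dependent rows.

Put $\Lambda=3\rho(\rho+1)$ and choose $\eta>0$ such that
\[
2(\rho+1)\eta^{1/(2\Lambda)}\le1/2.
\]
Choose $w\ge2$ large enough for Lemma~\ref{lem:window} and for $e^{-w\theta^2/2}\le\eta/2$. Then choose $M$ and an $M\times K$ matrix $\bA$ for which the error probability in Lemma~\ref{lem:random} is at most $\eta/(2\rho)$ and $(1-\delta)K/(M+K)\ge R$. None of these choices depends on $N$. Define
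\[
\bH=\begin{bmatrix}\bI_N\otimes[\,\bI_M\mid\bA\,]\\ \bG\otimes[\,\mathbf0\mid\bI_K\,]\end{bmatrix}.
\]
There are $N$ inner blocks, and we call the last $K$ bits of each block its information bits. Each inner row has a column of its own, so $\bH$ has full row rank. Its weights are bounded and its rate is at least $R$.

\emph{Inner decoding.} By Lemma~\ref{lem:basic}(a), we may round $r$ up to a multiple of $w$. The decoder adds fresh Bernoulli$(\alpha)$ noise to copies of the first and last inner detectors. The detectors of a block then equal $\bA\mathbf y_t$ plus $M$ independent copies of the stationary process $\zeta_t$, where $\mathbf y_t$ is the error on the information bits.

Split the rounds into windows of length $w$. In each block and window, estimate the vectors $\mathbf y_t$ by Lemma~\ref{lem:random}. This fails with probability at most $\eta/(2\rho)$. The failure event depends only on the noise of that block in that window and in the preceding round.

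\emph{Outer decoding.} Fix $i\in[K]$. Let $\mathbf v_t\in\F^N$ list, for all blocks, the cumulative error on information bit $i$ plus its estimate. After subtracting the estimates, the outer outcomes are $\bG\mathbf v_t+\beps_t$. Replace the outcomes of each check in each window by their majority, except that in the last window we use the ideal outcome.

This gives a history of $r/w$ rounds for $\bG$ whose cumulative errors are the vectors $\mathbf v_{jw}$. A data location is faulty only if its inner decoder failed in that window. A measurement location is faulty only if one of at most $\rho$ inner decoders failed in that window, or at least half of the $w$ outcomes were flipped. By Hoeffding's inequality, each of these necessary events has probability at most $\eta$.

Each event involves at most $\rho$ blocks, and each block enters at most $\rho+1$ events per window. An event therefore shares noise variables with at most $\Lambda$ events, including itself. Any $\ell$ events contain at least $\ell/\Lambda$ mutually independent ones. Taking a union over subsets, Lemma~\ref{lem:cluster} applies with $z=2\eta^{1/(2\Lambda)}$ and $\kappa\le1/2$.

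Summing over $i$, the total errors on all information bits are found except with probability at most $2KN\lceil r/w\rceil2^{-\gamma N}$. The ideal inner outcomes then give the total errors on the other bits. Since $n=(M+K)N$, the claim holds for all large $N$.
\end{IEEEproof}

\subsection{CSS codes}
For a Calderbank--Shor--Steane (CSS) code, we apply the model independently to $X$ errors with $\bH_Z$ and to $Z$ errors with $\bH_X$. If the generators are independent, Proposition~\ref{prop:hash} limits recovery of both histories to quantum rate
\[
2R_0-1=\frac{1-3h}{1-h}.
\]
The standard form of a stabilizer code~\cite{gottesman} makes both matrices systematic at once, which gives the following improvement.

\begin{corollary}
\label{cor:css}
Let $0<R<2R_B(\alpha)-1$.

(a) There are CSS codes with independent generators and rate at least $R$ whose matrices $\bH_X$ and $\bH_Z$ both form reliable families.

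(b) There are quantum LDPC CSS codes with independent generators, rate at least $R$ and $n\to\infty$ for which the total error after $r$ rounds is recovered up to a stabilizer, except with probability at most $r2^{-c\sqrt n}$. Here $c>0$ depends only on $\alpha$ and $R$.
\end{corollary}
\begin{IEEEproof}
Choose $\beta>1$ with $\beta h<1-h_B$ and $(\beta-1)/(\beta+1)>R$. Let $k=\lfloor\beta M\rfloor-M$. For independent uniform matrices $\bA_1,\bA_3\in\F^{M\times k}$ and $\bA_2\in\F^{M\times M}$, put
\begin{align*}
\bH_Z&=[\,\bI\mid\bA_1\mid\bA_2\,],\\
\bH_X&=[\,\bA_2^T+\bA_3\bA_1^T\mid\bA_3\mid\bI\,].
\end{align*}
Then $\bH_X\bH_Z^T=\mathbf0$, and the rate $k/(2M+k)$ tends to $(\beta-1)/(\beta+1)$. Each matrix separately is an identity matrix next to a uniform matrix.

For fixed $r$, apply Lemma~\ref{lem:random} to each matrix, with \eqref{eq:seq} supplied by Lemma~\ref{lem:basic}(c) for $(1)$. The ideal round gives the total errors on the identity columns. The sum of the two error probabilities tends to zero on average, so one realization serves both. Letting $r\to\infty$ as in Theorem~\ref{thm:capacity} proves (a).

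For (b), choose a realization that serves both matrices in the window decoding of Theorem~\ref{thm:ldpc}. Its logical operators can be taken as
\[
\mathbf L_Z=[\,\mathbf0\mid\bI\mid\bA_3^T\,],\qquad
\mathbf L_X=[\,\bA_1^T\mid\bI\mid\mathbf0\,].
\]
As the outer code, take the hypergraph product of $\bG$ with itself~\cite{tz}. It has independent generators, weights at most $2\rho$, length at most $(1+\delta^2)N^2$, dimension at least $(1-\delta)^2N^2$, and distance at least $\gamma N$. Use one inner block per outer qubit, and impose the outer checks on each of the $k$ logical positions. For small $\delta$, the resulting code has rate at least $R$, bounded weights and independent generators.

The matrix $\mathbf L_Z$ vanishes on the identity columns of $\bH_Z$. The outer decoding in Theorem~\ref{thm:ldpc} therefore applies, with $2\rho$ in place of $\rho$ and with $\mathbf v_t$ formed from the $i$th row of $\mathbf L_Z$. Take $\mathcal S$ in Lemma~\ref{lem:cluster} to be the outer $X$ stabilizer space. This recovers the values of $\mathbf L_Z$ on all blocks up to outer stabilizers. Together with the ideal inner outcomes, they determine the total $X$ error up to a stabilizer, because $\ker\bH_Z\cap\ker\mathbf L_Z$ is the row space of $\bH_X$. The $Z$ errors are treated in the same way. Since $n=\Theta(N^2)$, the stated bound follows for large $N$.
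\end{IEEEproof}

\section{Capacity at High and Low Noise}
\label{sec:limits}
We now bound what any family can gain. The converse arguments assume neither sparsity nor a particular decoder.

\subsection{High noise}
The proof of Theorem~\ref{thm:high} cuts the experiment in the middle. Read backward from the ideal round, the second half is an independent copy of the first. We then bound what the two halves know about the sum of their errors.

\begin{theorem}
\label{thm:high}
For every $0<\alpha<1/2$,
\[
\frac{\phi(\theta^3)}{h}\le\frac{C}{1-C}\le
\frac{\theta^2}{1-\theta^4}\left(\phi(\theta^2)+\frac{8\theta^4\phi(\theta)}{1-\theta^2}\right).
\]
As $\alpha\to1/2$, both $C(\alpha)$ and $R_B(\alpha)$ equal
\[
\frac{\theta^6}{2\ln2}\big(1+O(\theta^2)\big).
\]
\end{theorem}
\begin{IEEEproof}
The lower bound holds already for $R_B$, by \eqref{eq:RB} and $1-h_B\ge\phi(\theta^3)$.

For the upper bound, let $\bH$ have full row rank. Take two independent experiments in which all rounds are noisy, and mark the second by primes. Let $Y_t$ denote the outcomes of both up to round $t$, and put
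\begin{gather*}
\bu_t=\bg_t+\bg'_t,\qquad J_t=\Def(\bu_t\mid Y_t),\\
F_t=\Def(\bg_t\mid\bs_1,\dots,\bs_{t-1}).
\end{gather*}

\emph{Cutting the experiment.} Consider $r=2t+1$ rounds, the last one ideal. For $j\in[t]$, set
\[
\bg'_j=\bg_r+\bg_{r-j},\qquad
\bs'_j=\bs_r+\bs_{r-j}=\bH\bg'_j+\beps_{r-j}.
\]
These variables are an independent copy of the first $t$ rounds. The record $\bs$ is equivalent to $(Y_t,\bs_r)$. Also $\bg_r=\bu_t+\be_{t+1}$, where $\be_{t+1}$ is independent of $(\bu_t,Y_t)$. Lemma~\ref{lem:mgl}(a) gives
\begin{equation}
L_{2t+1}\ge\Ent(\bg_r\mid Y_t)-m\ge n-m-\theta^2J_t.
\label{eq:cut}
\end{equation}

\emph{One experiment.} A noisy round reveals at most $m(1-h)=m\phi(\theta)$ bits about $\bg_t$. By Lemma~\ref{lem:mgl}(a),
\begin{equation}
F_{t+1}\le\theta^2\big(F_t+m\phi(\theta)\big).
\label{eq:F}
\end{equation}

\emph{Two experiments.} Applying Lemma~\ref{lem:mgl}(a) twice gives $\Def(\bu_t\mid Y_{t-1})\le\theta^4J_{t-1}$. Hence
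\[
J_t\le\theta^4J_{t-1}+\mathsf I(\bu_t;\bs_t,\bs'_t\mid Y_{t-1}).
\]
Given $\bu_t$, the sum $\bs_t+\bs'_t$ is equivalent to $\boldsymbol\xi=\beps_t+\beps'_t$. This vector has entropy $m(1-\phi(\theta^2))$ and is independent of $(\bg_t,\bu_t,Y_{t-1})$. Bounding $\Ent(\bs_t,\bs'_t\mid Y_{t-1})$ by $2m$, we find that the mutual information is at most
\begin{equation}
m\phi(\theta^2)+\Def(\bH\bg_t+\beps_t\mid\boldsymbol\xi,\bu_t,Y_{t-1}).
\label{eq:MI}
\end{equation}

Given $\boldsymbol\xi$, the entries of $\beps_t$ are independent. They are uniform where $\boldsymbol\xi$ is one. Elsewhere they are Bernoulli$(p)$ with $1-2p=2\theta/(1+\theta^2)\le2\theta$. Thus $\beps_t$ is distributed as i.i.d.\ Bernoulli$(p)$ noise plus further independent noise, which cannot increase deficiency. By Lemma~\ref{lem:mgl}(a), the second term of \eqref{eq:MI} is at most
\[
4\theta^2\,\Def(\bH\bg_t\mid\bu_t,Y_{t-1})\le4\theta^2\,\Def(\bg_t\mid\bu_t,Y_{t-1}).
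\]
The last step uses $\dim\ker\bH=n-m$. Independence of the experiments gives
\[
\Ent(\bg_t\mid\bu_t,Y_{t-1})\ge\Ent(\bg_t,\bg'_t\mid Y_{t-1})-n=n-2F_t.
\]
Combining these bounds,
\begin{equation}
J_t\le\theta^4J_{t-1}+m\phi(\theta^2)+8\theta^2F_t.
\label{eq:J}
\end{equation}

Since $F_1,J_0\le n$, the recursions \eqref{eq:F} and \eqref{eq:J} yield
\[
J_t\le\frac{m}{1-\theta^4}\left(\phi(\theta^2)+\frac{8\theta^4\phi(\theta)}{1-\theta^2}\right)+n\delta_t,
\]
where $\delta_t$ depends only on $\theta$ and $t$ and tends to zero as $t\to\infty$. Substitute this in \eqref{eq:cut} and divide by $n$. Let $n\to\infty$ along a reliable family, and then let $t\to\infty$. This proves the upper bound. The asymptotic statement follows from \eqref{eq:phi}.
\end{IEEEproof}

\subsection{Low noise}
At small $\alpha$, we obtain temporal entropy from columns of weight two. The converse uses the fact that, in a decodable matrix, the columns hit by errors in different short windows span almost independent subspaces. These subspaces must share the entropy of the measurement errors.

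\begin{theorem}
\label{thm:low}
As $\alpha\to0$,
\[
\big(\tfrac32-o(1)\big)\alpha^{3/2}\le\tau^*(\alpha)\le O\big(\alpha\sqrt{\log(1/\alpha)}\big).
\]
Consequently,
\[
C(\alpha)=1-h-(1+o(1))h^2,
\]
and $C(\alpha)-R_0(\alpha)\ge(\tfrac32-o(1))\alpha^{3/2}h$.
\end{theorem}
\begin{IEEEproof}
\emph{Lower bound.} Let $d_c=\lfloor1/(2\sqrt\alpha)\rfloor-2$, which is at least three for small $\alpha$. There are connected $d_c$-regular graphs of arbitrarily large girth~\cite{es}. Take their vertex-edge incidence matrices with one row deleted. These have full row rank, and the minimum distance of the kernel is the girth.

Lemma~\ref{lem:cluster} applies with $z=2\sqrt\alpha$, since $2(d_c+1)\sqrt\alpha<1$. For fixed $r$, the error probability of each coordinate of $\bg_r$ tends to zero uniformly. The family is therefore weakly reliable. All but $d_c$ columns have weight two and $n/m\to d_c/2$. Lemma~\ref{lem:ties} gives
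\[
\tau^*\ge3d_c\alpha^2(1-\alpha)^2=\big(\tfrac32-o(1)\big)\alpha^{3/2}.
\]

\emph{Upper bound.} Fix a small $\alpha$ and put
\[
w=\big\lceil\sqrt{\log(1/\alpha)}\big\rceil,\quad
\lambda=1-(1-\alpha)^w,\quad q=\lfloor h/\lambda\rfloor.
\]
Since $\lambda\le w\alpha\le h$, we have $q\ge h/(2w\alpha)$.

In an experiment with $w$ rounds, let $Q$ be the set of data bits that suffer at least one error. It contains each bit independently with probability $\lambda$. It differs from the support of $\bg_w$ only at bits with at least two errors, so
\[
\Ent(Q\mid\bg_w)\le n\,h_2(w^2\alpha^2).
\]

For a subspace $V\subseteq\F^m$, define $\psi(V)=\Ent(\beps\mid\beps\bmod V)$, where $\beps$ has i.i.d.\ Bernoulli$(\alpha)$ entries. For $t<w$, the vector $\bg_t$ is supported on $Q$. Hence $(Q,\bs_t)$ determines $\beps_t\bmod V_Q$. Once $\beps_t$ is also known, at most $2^{|Q|-\dim V_Q}$ values of $\bg_t$ remain. Since $\beps_t$ is independent of $Q$, Lemma~\ref{lem:mgl}(b) gives $\Ent(\bg_t\mid Q,\bs_t)\le\mathbb E\psi(V_Q)+L_1$. Therefore,
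\begin{equation}
T_w\le n\,h_2(w^2\alpha^2)+w\big(\mathbb E\psi(V_Q)+L_1\big).
\label{eq:Tw}
\end{equation}

The cosets of $\beps$ modulo $V$ and modulo $V'$ together are equivalent to its coset modulo $V\cap V'$. Each of them determines its coset modulo $V+V'$. Submodularity of entropy and $\psi(V\cap V')\le\dim(V\cap V')$ give
\begin{equation}
\psi(V)+\psi(V')\le\psi(V+V')+\dim(V\cap V').
\label{eq:super}
\end{equation}

Assign each column independently to at most one of the sets $Q_1,\dots,Q_q$, with probability $\lambda$ for each set. Every $Q_i$ has the law of $Q$, and their union $U$ has density $q\lambda\le h$. Add the spaces $V_{Q_i}$ one at a time using \eqref{eq:super}. The dimensions of the intersections sum to $\sum_i\dim V_{Q_i}-\dim V_U$, so
\[
\sum_{i=1}^q\psi(V_{Q_i})\le mh+|U|-\dim V_U.
\]
By Lemma~\ref{lem:mgl}(b), $\mathbb E\psi(V_Q)\le(mh+L_1)/q$.

Combine this with \eqref{eq:Tw}, Lemma~\ref{lem:basic}(b) and \eqref{eq:nm}. Along every weakly reliable family,
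\[
\limsup\tau(\bH)\le\frac{h_2(w^2\alpha^2)}{wh}+2w\alpha+\frac hw.
\]
Each term is $O(\alpha\sqrt{\log(1/\alpha)})$, which is $o(h)$. The statements about $C$ now follow from Theorem~\ref{thm:capacity}.
\end{IEEEproof}

\textbf{Remark 1.} The base matrix is not optimal at low noise. For $\bH=(1)$, guess $e_t=1$ exactly when $s_t$ and $s_{t+1}$ both differ from $g_{t-1}$. This is wrong only if at least two of four locations are faulty. For small $\alpha$, the chain rule then gives $\tau_B\le h_2(6\alpha^2)=o(\alpha^{3/2})$.

\textbf{Remark 2.} At low noise, the gain persists in a comparison with redundant checks. Suppose that dependent rows are allowed but the history must be recovered. Then $k=\dim\ker\bH$ is at most $(1-h+o(1))n$, and Proposition~\ref{prop:hash} limits $k/m$ to $(1-2h+h^2)/h$. The families of Theorem~\ref{thm:capacity} reach $k/m=(1-2h+\tau^*)/h$. Since $\tau^*>h^2$ for sufficiently small $\alpha$, they need fewer measurements per round and per stored bit.

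\section{Numerical Results}
\label{sec:num}
The bound $h_B\le\Ent(\zeta_2\mid\zeta_1)$ gives explicit rates. The pair $(\zeta_1,\zeta_2)$ takes the values $00$ and $11$ with probabilities $(1+2\theta^3+\theta^4)/4$ and $(1-2\theta^3+\theta^4)/4$. Each other value has probability $(1-\theta^4)/4$. Table~\ref{tab} evaluates \eqref{eq:hash} and \eqref{eq:RB} from these expressions.

\begin{table}[ht]
\centering
\caption{Hashing rate and lower bounds on $R_B$}
\label{tab}
\begin{tabular}{c|cc|cc}
$\alpha$ & $h$ & $\Ent(\zeta_2\mid\zeta_1)$ & $R_0$ & $R_B$\\\hline
$0.068$ & $0.3584$ & $0.6383$ & $0.4414$ & $>0.502$\\
$0.11$ & $0.4999$ & $0.8069$ & $0.0003$ & $>0.278$\\
$0.2$ & $0.7219$ & $0.9606$ & negative & $>0.051$
\end{tabular}
\end{table}

At $\alpha=0.11$, where the hashing rate has almost vanished, Theorem~\ref{thm:ldpc} retains more than half of the rate $1-h$ available with perfect measurements. At $\alpha=0.068$ we have $2R_B-1>0$, so Corollary~\ref{cor:css} gives quantum codes of positive rate. Recovering both histories with independent generators requires $h\le1/3$, and hence $\alpha<0.0615$.

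\section{Conclusions}
For independent checks measured repeatedly under phenomenological noise, temporal degeneracy increases the achievable rate at every noise level. The increase is determined by the temporal entropy, to which the tied patterns that trouble message passing contribute directly. The base matrix gives a positive rate for all $\alpha<1/2$ and is optimal to leading order at high noise. At low noise, hashing is optimal through second order but is still exceeded.

Several questions remain. We have not determined the order of $\tau^*$ at low noise, where Theorem~\ref{thm:low} leaves a gap. Our converse bounds require exact recovery of the total data error, so we do not claim that the quantum rates of Corollary~\ref{cor:css} are optimal. It is also open whether a message-passing decoder can exceed the hashing rate by leaving the temporal ambiguity unresolved.

\appendices
\section{Proofs of the Lemmas in Sections~\ref{sec:pre} and~\ref{sec:entropy}}

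\subsection{Proof of Lemma~\ref{lem:mgl}}
\label{app:mgl}
(a) Write $\Def(\mathbf x\mid Y)=n\phi(x)$ with $0\le x\le1$. Mrs.\ Gerber's lemma gives $\Def(\mathbf x+\be\mid Y)\le n\phi((1-2p)x)$. By \eqref{eq:phi}, this is at most $(1-2p)^2n\phi(x)$.

(b) Let $\mathbf x$ be uniform on $\ker\bH$. Its conditional entropy after a binary symmetric channel with crossover probability $\alpha$ is $L_1$. Its conditional entropy after erasure of $U$ is $\mathbb E[|U|-\dim V_U]$. The latter increases with the erasure probability, so we may take that probability to be $h$.

Replace the symmetric channel by the erasure channel one coordinate at a time. Given the other outputs, the current input bit is Bernoulli$(p)$ for some $p$. The two channels convey $h_2(\alpha*p)-h$ and $(1-h)h_2(p)$ bits, respectively. The first quantity is at most the second, because the convex function $\Gamma_\alpha$ lies below its chord from $(0,h)$ to $(1,1)$. Thus no replacement increases the conditional entropy of $\mathbf x$.\hfill\IEEEQED

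\subsection{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}
(a) Given an $r$-round record, draw fresh errors $\beps$ and $\be$. Replace $\bs_r$ by the two outcomes $\bs_r+\beps$ and $\bs_r+\bH\be$. Apply the best decoder for $r+1$ rounds and subtract $\be$ from its output.

(b) Consider $r+r'$ rounds. Once $\bg_r$ is given, the outcome $\bs_r$ reveals only $\beps_r$, and the remaining uncertainty splits into two independent experiments of lengths $r$ and $r'$. Hence
\[
T_{r+r'}=T_r+T_{r'}+\Ent(\bg_r\mid\bs,\bg_{r+r'}).
\]
The last term is nonnegative. It is at most $mh+L_r$, since revealing $\beps_r$ makes round $r$ ideal. Superadditivity shows that $T_r/r$ converges to its supremum, which gives the first inequality. Iterating the upper bound gives $T_{jr}\le j(T_r+mh+L_r)$, which gives the second.

(c) Let $f_t=\Ent(\bs_t\mid\bs_1,\dots,\bs_{t-1})$ when all rounds are noisy. Conditioning on $\be_1$ reduces the first $t+1$ rounds to an experiment of $t$ rounds, so $f_{t+1}\ge f_t$. Thus $f_t$ increases to a limit $f\le m$. Dividing \eqref{eq:balance} by $r$ and using $L_r\le n$ gives $f=(n+m)h-m\tau(\bH)$. For $t<r$, the entropy in (c) is $f_t$. For $t=r$ it is at most $f_r$, because adding independent noise cannot decrease entropy.\hfill\IEEEQED

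\subsection{Proof of Lemma~\ref{lem:ties}}
\label{app:ties}
By the chain rule, $T_r$ is at least the sum, over $t<r$ and $v\in[n]$, of the entropy of $g_{t,v}$ given $\bs$ and all other coordinates of $\bg_1,\dots,\bg_r$. This conditioning leaves two histories, which differ by the elementary temporal codeword of $(v,t)$. If exactly half of its support is faulty, the two histories are equally likely and the entropy is one bit. Sum the probabilities of these events over the $n'(r-1)$ relevant pairs, divide by $rm$, and let $r\to\infty$.\hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:random}}
\label{app:random}
Call a pair $(\bY',\bZ')$ typical if the empirical distribution of the $K$ rows of $\bY'$ and that of the $M$ blocks of $\bZ'$ are each within total variation distance $\delta$ of the true law. The decoder looks for a typical pair that explains the observation. The true pair is typical with probability tending to one. Condition on a typical true pair, which leaves $\bA$ uniform. In the bounds below, $M$ is large and $\delta'\to0$ as $\delta\to0$.

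For a competitor $\bY'\ne\bY$, let $W$ be the row space of $\boldsymbol\Delta=\bY+\bY'$. Fix $W$, choose $I$ as in \eqref{eq:cond}, and put $j=\dim W_I$. The matrix $\boldsymbol\Delta_I$ is determined by $j$ of its columns, at positions that depend only on $W_I$. Typicality of $\bY'$ therefore leaves at most $2^{jK(h+\delta')}$ values of $\boldsymbol\Delta_I$.

For each value, the $aM$ rows of $\bA\boldsymbol\Delta_I$ are independent and uniform on $W_I$. Hence
\[
\bZ'_I=\bZ^{(M)}_I+\bA\boldsymbol\Delta_I
\]
is uniform on the $2^{ajM}$ matrices that agree with $\bZ^{(M)}_I$ modulo $W_I$. By the method of types, at most
\[
2^{M(\Ent(\bZ_I\mid\bZ_I\bmod W_I)+\delta')}
\]
of them are restrictions of typical matrices. By \eqref{eq:cond}, the union bound over $\boldsymbol\Delta_I$ tends to zero for small $\delta$. The number of subspaces $W$ does not depend on $M$, which proves the first claim.

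If \eqref{eq:seq} holds, let $t$ be the first coordinate on which $W$ does not vanish and take $I=[t]$. Then $W_I$ is spanned by the $t$th unit vector, and \eqref{eq:cond} reduces to \eqref{eq:seq}.\hfill\IEEEQED

\section{Proofs of the Lemmas in Section~\ref{sec:ldpc}}

\subsection{Proof of Lemma~\ref{lem:window}}
\label{app:window}
Put $c=1-\beta h>h_B$. Choose $\mu\ge1$ such that
\[
c'=\Ent(\zeta_{\mu+1}\mid\zeta_1,\dots,\zeta_\mu)<c.
\]
By stationarity, $\Ent(\zeta_1\mid\zeta_2,\dots,\zeta_{\mu+1})=c'$ as well. Choose an integer $j_0>\mu/(c-c')$. Let $W\subseteq\F^w$ have dimension $j\ge1$. There are three cases.

i) Suppose that $j\ge j_0$, and take $I=[w]$. Exactly $j$ positions occur as the first nonzero position of a vector of $W$. At any other position $t$, the coset modulo $W$ and the earlier entries determine $\zeta_t$. By the chain rule, the entropy in \eqref{eq:cond} is at most $\mu+jc'<jc$.

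ii) Suppose that $W$ vanishes on $\mu$ consecutive positions. Since $W$ is nonzero, some such block is adjacent to a position on which $W$ does not vanish. Let $I$ consist of the block and that position. Then $\dim W_I=1$, and the entropy in \eqref{eq:cond} is $c'<c$.

iii) Otherwise, at least $\lfloor w/\mu\rfloor$ coordinates define nonzero linear functionals on $W$, and there are fewer than $2^{j_0}$ such functionals. Some set $I$ of at least $2^{-j_0}\lfloor w/\mu\rfloor$ coordinates therefore defines a single nonzero functional, so $W_I=\{\mathbf0,\mathbf1\}$. Each $\zeta_t$ equals one with probability $(1-\theta^3)/2$, and entries at distance at least two are independent. The weight of $\zeta_I$ thus has variance at most $3|I|/4$. By Chebyshev's inequality, $\zeta_I$ is the lighter member of its coset except with probability at most $3/(\theta^6|I|)$. The entropy in \eqref{eq:cond} tends to zero uniformly in $W$ as $w\to\infty$, and is eventually below $c$.\hfill\IEEEQED

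\subsection{Proof of Lemma~\ref{lem:cluster}}
\label{app:cluster}
The sum of the true and estimated histories lies in the kernel of the space-time matrix. It is a sum of minimal nonzero kernel vectors with disjoint supports. At least half of the locations of each are faulty, since otherwise adding that vector would reduce the weight of the estimate. Summing the detector equations over time shows that the total data part of each lies in $\ker\bG$.

If the estimate is wrong modulo $\mathcal S$, one of these vectors has its total data part outside $\mathcal S$. It has weight at least $d$ and contains one of the $Nr$ data locations. If $\mathcal S=\{\mathbf0\}$ and coordinate $v$ is wrong, the vector can be chosen to contain one of the $r$ data locations of $v$.

A minimal kernel vector can be grown from any one of its locations. At each step, take the first detector violated by the current set and add another location of that detector. Minimality ensures that a violated detector exists until the vector is complete. A detector has at most $\rho+2$ locations, so at most $(\rho+1)^{\ell-1}$ minimal vectors of weight $\ell$ contain a given location. The union bound for one starting location is at most $\sum_{\ell\ge d}\kappa^\ell$, and both claims follow.\hfill\IEEEQED

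\end{document}
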